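\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Stragglers Fade Away: A Short Convergence Proof for\\
Hybrid Federated Learning with Delayed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid Federated Learning (HFL), due to Li, Qu, Tang and Lu, mixes a
synchronous average over fast devices with delay-corrected updates from
stragglers. Its main theorem asserts an $\mathcal{O}(\frac{1}{t+\tau})$ rate on
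strongly convex problems, where $\tau$ is the largest delay. That theorem cannot
be proved in its stated generality: we give a two-device problem that satisfies
its hypotheses and on which HFL stays away from the optimum. We then prove the
rate whenever $B\Psi_2<1$, where $B$ is the gradient dissimilarity and $\Psi_2$
is the total weight of the stragglers. The counterexample covers every pair
with $B\Psi_2\geq 1$, so this condition is sharp. The proof consists of one
descent inequality and one telescoping sum, and it never estimates the error of
a delayed gradient. The same inequality gives an $\mathcal{O}(\frac1T)$ rate on
non-convex problems when the sampled gradients also obey the dissimilarity
bound.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server fits one model to data that remain on many
remote devices. The standard method, FedAvg \cite{mcmahan}, averages locally
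trained models once per round. Slow devices, or stragglers, are a difficulty for
this scheme. Waiting for them lengthens each round, and dropping them changes
the objective.

Li, Qu, Tang and Lu \cite{hfl} proposed HFL as a compromise. A synchronous
kernel runs FedAvg on the fast devices. An asynchronous updater corrects the
stale gradients of the stragglers by a Taylor expansion, in the manner of
\cite{dcasgd}, and mixes the result into the joint model. Theorem~1 of
\cite{hfl} claims the rate $\mathcal{O}(\frac{1}{t+\tau})$. The argument given
there bounds the Taylor remainder by the motion of the model during the delay.

In this paper, we take a shorter route. The mixing weight in HFL decays
exponentially, so it suffices to know that the stragglers' contribution is
\emph{bounded}. Its accuracy plays no role. The same observation shows that the
kernel must be able to find the optimum by itself, which the hypotheses of
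\cite{hfl} do not ensure. \textbf{The theorem is false as printed, and what we
prove is a corrected statement.} The contributions are the following.
\begin{itemize}
\item We give an elementary proof of the $\mathcal{O}(\frac{1}{t+\tau})$ rate
when $B\Psi_2<1$, for every round, every delay and any number of local steps.
In an explicit range of parameters it yields the leading term of \cite{hfl},
constant included. The assumption on the Taylor remainder is dropped.
\item We derive a corrected non-convex theorem from the same descent inequality.
\item We disprove both theorems of \cite{hfl} as printed, by an example which
also shows that $B\Psi_2<1$ cannot be relaxed.
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:background} recalls the
objective and the original claim, and Section~\ref{sec:hfl} recalls the
algorithm. Section~\ref{sec:convergence} states our results, and
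Section~\ref{sec:counter} gives the counterexamples. In the supplementary
material, Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:proofs} contains the complete convergence proofs.

\section{Background}\label{sec:background}

\subsection{FL Objective}

There are $N$ devices with differentiable objectives
$F_i:\mathbb{R}^n\to\mathbb{R}$ and weights $p_i\geq0$ that sum to one. The
server seeks a minimizer $\w^\star$, assumed to exist, of
\[
F(\w)=\sum_{i=1}^N p_iF_i(\w).
\]
The devices are split into normal devices $\cS_1$ and stragglers $\cS_2$, of
total weights $\Psi_k=\sum_{i\in\cS_k}p_i>0$. Straggler $i$ has a delay
$\tau_i\in\{1,\dots,\tau\}$. Table~\ref{tab:notation} lists the other symbols.

\begin{table}[h]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{cl}
\hline\hline
$\w_t,\ \eta_t,\ E$ & joint model after round $t$, learning rate, number of local steps\\
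$q_i$ & normalized weight $p_i/\Psi_k$ of a device $i\in\cS_k$\\
$\rms{X}$ & the norm $(\Ex\|X\|^2)^{1/2}$ of a random vector $X$\\
$\delta_t$ & expected error $\Ex F(\w_t)-F(\w^\star)$\\
$B_1,\ B_2$ & the constants $B^4\Psi_1\Psi_2$ and $B_1^2$ of \cite{hfl}\\
$\beta$ & the constant $(1-B\Psi_2)/\Psi_1$\\
\hline
\end{tabular}
\end{table}

\subsection{Motivation}

Theorem~1 of \cite{hfl} states that, for learning rates
$\eta_t\leq L/(\mu^2B_1t)$,
\begin{equation}\label{eq:claim}
\delta_t\leq\frac{L_2\sigma^2}{\mu^2}\cdot
\frac{L^3\tau^2G^2}{\mu^4(t+\tau)^2B_2}+\frac{L^3G^2}{2(t+\tau)\mu^4B_2}.
\end{equation}
The constants $L,G,B,\mu$ are defined in Section~\ref{sec:assumptions}, and
$\sigma^2$ bounds the second moment of one sampled gradient. The constant $L_2$
comes from a further hypothesis, which we call the \emph{Taylor assumption}.
It says that when a straggler's gradient is corrected from a stale model
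$\mathbf{y}$ to the current model $\mathbf{x}$, the error is at most
$\frac{L_2}{2}\|\mathbf{x}-\mathbf{y}\|^2$.

The right side of \eqref{eq:claim} improves as the dissimilarity $B$ grows. This
comes from step $(a_4)$ in Section~B.1 of \cite{hfl}, where an upper bound on
$\|\nabla F_i\|$ is used as a lower bound on the descent made by the kernel. A
valid lower bound follows from the triangle inequality, with $\beta$ in the
role of $B_1$.

\section{Hybrid Federated Learning}\label{sec:hfl}

\noindent\textbf{Local training.} The model $\w_0$ is fixed. In round $t\geq1$,
device $i$ starts from $\uu^i_{t,0}=\w_{t-1}$ and computes
\[
\uu^i_{t,j+1}=\uu^i_{t,j}-\eta_t h^i_{t,j}\quad(0\leq j<E),
\qquad g^i(\w_{t-1})=\sum_{j=0}^{E-1}h^i_{t,j}.
\]
Given the past, the sampled gradient $h^i_{t,j}$ has mean
$\nabla F_i(\uu^i_{t,j})$.

\medskip\noindent\textbf{Synchronous kernel.} The normal devices produce
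\[
\hat\w_t=\sum_{i\in\cS_1}q_i\bigl(\w_{t-1}-\eta_t g^i(\w_{t-1})\bigr).
\]

\noindent\textbf{Asynchronous updater.} For $t>\tau$, the server replaces each
stale gradient $g=g^i(\w_{t-\tau_i})$ by
$\tilde g^i_t=g+gg^\top(\hat\w_t-\w_{t-\tau_i})$ and forms
\[
\z_t=\sum_{i\in\cS_2}q_i\bigl(\w_{t-\tau_i}-\eta_t\tilde g^i_t\bigr).
\]

\noindent\textbf{Joint model.} With a parameter $\lambda_0\in(0,1]$, the server
sets
\begin{equation}\label{eq:joint}
\w_t=(1-\lambda_t)\hat\w_t+\lambda_t\z_t,\qquad
\lambda_t=\begin{cases}0,&1\leq t\leq\tau,\\
\lambda_0e^{-(t-\tau)},&t>\tau.\end{cases}
\end{equation}
For $t\leq\tau$ the value of $\z_t$ is immaterial, and we put $\z_t=\w_{t-1}$.

These are Equations (3), (4) and (7)--(9) of \cite{hfl}, with two conventions.
First, the correction is evaluated at $\hat\w_t$, the newest model available to
the server. Second, the averages are normalized, as in FedAvg, whereas
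\cite{hfl} prints $p_i$ in place of $q_i$. Section~\ref{sec:counter} shows that
normalization is necessary, and that \eqref{eq:claim} fails with either choice
of weights.

\section{Convergence Analysis}\label{sec:convergence}

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{as:smooth}
\textbf{\emph{($L$-smooth):}} The gradient $\nabla F$ is $L$-Lipschitz. If
$E>1$, so is $\nabla F_i$ for each $i\in\cS_1$.
\end{assumption}

\begin{assumption}\label{as:bounded}
\textbf{\emph{(Bounded gradient):}} Along the run, each of $h^i_{t,j}$,
$g^i(\w_t)$ and $\tilde g^i_t$ has second moment at most $G^2$.
\end{assumption}

\begin{assumption}\label{as:dissim}
\textbf{\emph{(Local dissimilarity):}} For some $B\geq1$, we have
$\|\nabla F_i(\w_t)\|\leq B\|\nabla F(\w_t)\|$ for all $i$ and $t$.
\end{assumption}

\begin{assumption}\label{as:convex}
\textbf{\emph{($\mu$-quasi convex):}} For some $\mu>0$ and all $\w$,
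\[
F(\w^\star)\geq F(\w)+\langle\nabla F(\w),\w^\star-\w\rangle
+\tfrac{\mu}{2}\|\w^\star-\w\|^2.
\]
\end{assumption}

\begin{remark}
For $E=1$, all four assumptions are among those of \cite{hfl}. For $E>1$ there
are two differences. We ask for smoothness of the kernel's local objectives,
while \cite{hfl} states it only for $F$. Also, our $G$ stands for the larger of
the constants $G$ and $\sigma$ used there.
\end{remark}

\subsection{Optimization Analysis}

\begin{theorem}\label{thm:convex}
\textbf{\emph{(Convex HFL convergence):}} Let
Assumptions~\ref{as:smooth}--\ref{as:convex} hold, and let $B\Psi_2<1$. Choose
$c\geq\frac{1}{\mu\beta}$ and $\eta_t=\frac{c}{E(t+\tau)}$. Then, for all
$t\geq0$,\footnote{See Sections~\ref{sec:round} and \ref{sec:convexproof} for
the proof.}
\[
\Ex F(\w_t)-F(\w^\star)\leq
Lc^2G^2\left(\frac{150\,\tau^2}{(t+\tau)^2}+\frac{1}{2(t+\tau)}\right).
\]
\end{theorem}

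Substituting $c=L/(\mu^2B_1)$ gives the form used in \cite{hfl}.

\begin{corollary}\label{cor:convex}
\textbf{\emph{(The original constants):}} Suppose also that
$B_1\leq\beta L/\mu$. Then the learning rate $\eta_t=\frac{L}{\mu^2B_1E(t+\tau)}$,
which is admissible in \cite{hfl}, gives
\[
\Ex F(\w_t)-F(\w^\star)\leq
150\cdot\frac{L^3\tau^2G^2}{\mu^4(t+\tau)^2B_2}
+\frac{L^3G^2}{2(t+\tau)\mu^4B_2}.
\]
\end{corollary}

This is \eqref{eq:claim} with the absolute constant $150$ in place of
$L_2\sigma^2/\mu^2$. Both conditions on $B$ hold, for example, if
$B^4\Psi_2\leq\frac12$, because then $B_1\leq\frac12\leq\beta$, and $\mu\leq L$
in any case.

\begin{theorem}\label{thm:nonconvex}
\textbf{\emph{(Non-convex HFL convergence):}} Let
Assumptions~\ref{as:smooth}--\ref{as:dissim} hold, and let $B\Psi_2<1$. Suppose
that the sampled gradients of the normal devices also obey the dissimilarity
bound,
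\begin{equation}\label{eq:growth}
\rms{h^i_{t,j}}\leq B\,\rms{\nabla F(\uu^i_{t,j})}.
\end{equation}
Then a constant learning rate $0<\eta\leq\frac{\beta}{6ELB^2}$ gives, for all
$T\geq1$,\footnote{See Sections~\ref{sec:round} and \ref{sec:nonconvexproof}
for the proof.}
\[
\min_{0\leq t<T}\Ex\|\nabla F(\w_t)\|^2\leq
\frac{4\,[F(\w_0)-F(\w^\star)]}{TE\eta\beta}+\frac{100\,\tau^2G^2}{T\beta}.
\]
\end{theorem}

For $E=1$, condition \eqref{eq:growth} follows from Definition~1 of \cite{hfl}
when the expectation there is taken over the mini-batch.

\medskip\noindent\textbf{Discussion.} The proof of Theorem~\ref{thm:convex}
needs no Taylor remainder, no Hessian approximation, no auxiliary sequence of
iterates and no sum over the delay window. The formula for $\tilde g^i_t$ is
never used, so the theorem holds for any correction that satisfies
Assumption~\ref{as:bounded}. The two terms of the bound have separate origins.
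The low-order term is the usual error of local SGD on the kernel. The high-order
term pays for the initial error and for the few rounds after time $\tau$ in
which stale models carry appreciable weight.

\section{Counterexamples}\label{sec:counter}

\subsection{The Threshold}

\begin{proposition}\label{prop:counter}
Let $\Psi_2\in(0,1)$, $B\geq1/\Psi_2$ and $\tau\geq1$. There is a
one-dimensional problem with two devices, $E=1$, exact gradients and strongly
convex $F$ that has the following property. For all nonnegative learning rates
with $\eta_t\leq1$ for $t>\tau$,
Assumptions~\ref{as:smooth}--\ref{as:convex} and the Taylor assumption hold with
$L=\Psi_2$, $\mu=\Psi_2/4$, $G=\sigma=1$ and $L_2=2$, and yet
\[
F(w_t)-F(w^\star)\geq\Psi_2/2\quad\text{and}\quad|F'(w_t)|\geq\Psi_2/2
\qquad\text{for all }t.
\]
This remains true if the weights $q_i$ are replaced by $p_i$.
\end{proposition}

\begin{proof}
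Let $f(w)=-\log(1+w)$ on $[0,1]$, and continue $f$ beyond each endpoint by its
second-order Taylor polynomial there. Then $\frac14\leq f''\leq1$ on
$\mathbb{R}$, the minimizer is $w^\star=3$, and $f(1)-f(3)=\frac12$. Give the
normal device $F_1=0$ and the straggler $F_2=f$, and start at $w_0=0$. Since
$F=\Psi_2f$, the stated values of $L$, $\mu$ and $B$ are valid.

For $x,y\in[0,1]$, the gradient corrected from $y$ to $x$ is
\begin{equation}\label{eq:corrected}
f'(y)+f'(y)^2(x-y)=-\frac{1+2y-x}{(1+y)^2}\in[-1,0].
\end{equation}
Put $\Lambda_t=\sum_{k=1}^t\lambda_k\leq\frac{1}{e-1}<1$. We claim that
$w_t\in[0,\Lambda_t]$. If this holds before round $t$, then
$\hat w_t\in[0,\Lambda_{t-1}]$, and \eqref{eq:corrected} gives
$z_t\in[0,\Lambda_{t-1}+1]$, with either choice of weights. The claim follows
from \eqref{eq:joint}.

The run therefore stays in $[0,1]$. On this interval $\frac12\leq|f'|\leq1$ and
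$f\geq f(1)$. Together with \eqref{eq:corrected}, this gives $G=\sigma=1$ and
both lower bounds. Finally, $f''=(f')^2$ and $|f'''|\leq2$ on $[0,1]$, so
Taylor's theorem gives $L_2=2$.
\end{proof}

For instance, take $\Psi_2=\frac12$ and $B=2$, with the values $\tau=10$ and
$\lambda_0=\frac12$ from the experiments of \cite{hfl}. Theorem~1 there allows
$\eta_t\leq8/t$. For \emph{every} such schedule the error remains at least
$\frac14$, while the right side of \eqref{eq:claim} tends to zero. Theorem~2
there allows the constant rate $\eta=1$ and predicts
$\min_{t\leq T}|F'(w_t)|^2\to0$, which also fails. More generally, once
$B\Psi_2\geq1$, every schedule with $\eta_t\leq c/t$ fails on this problem for
all $\tau\geq c$.

\begin{remark}\label{rem:average}
Definition~1 of \cite{hfl} can also be read as an average over devices,
$\sum_ip_i\|\nabla F_i\|^2\leq B^2\|\nabla F\|^2$. Cauchy--Schwarz then gives
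$\|\sum_{i\in\cS_2}p_i\nabla F_i\|\leq B\sqrt{\Psi_2}\,\|\nabla F\|$. Hence
Theorem~\ref{thm:convex} and its proof hold with $B\sqrt{\Psi_2}$ in place of
$B\Psi_2$, both in the hypothesis and in $\beta$. The example above satisfies the
averaged condition with $B\sqrt{\Psi_2}=1$, so the threshold is sharp for this
reading as well.
\end{remark}

\subsection{The Other Corrections}

\noindent\textbf{Learning rate.} An upper bound on $\eta_t$ is not enough, since
$\eta_t\equiv0$ leaves $\w_t=\w_0$.

\medskip\noindent\textbf{Normalization.} Suppose $p_i$ is used in place of
$q_i$, and $\eta_t\to0$. Assumptions~\ref{as:bounded} and \ref{as:convex} keep
$\rms{\w_t}$ bounded, by \eqref{eq:apriori} below. Then
$\rms{\w_t}\leq\Psi_1\rms{\w_{t-1}}+o(1)$, so $\w_t\to0$ in mean square wherever
$\w^\star$ lies.

\medskip\noindent\textbf{High-order coefficient.} The factor
$L_2\sigma^2/\mu^2$ cannot be restored in Corollary~\ref{cor:convex}. Take a
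normal device with $F_1(w)=w^2/2$ and a straggler with $F_2=0$. Let
$\Psi_2=\frac1{10}$, $B=\frac{10}9$, $E=1$ and $w_0=1$, with exact gradients.
Then $B^4\Psi_2<\frac12$, and $L_2=0$ because the straggler's correction is
exact. For large $\tau$ the run stays in $[0,1]$, so $G=1$. As $\tau\to\infty$
we have $w_1=1-\eta_1\to1$, while the right side of \eqref{eq:claim} at $t=1$
tends to zero.

\section{Conclusion}

We have shown that HFL converges at the rate $\mathcal{O}(\frac1{t+\tau})$ on
strongly convex problems when $B\Psi_2<1$, and that it can miss the optimum
otherwise. Both facts have the same cause: the stragglers receive a finite total
weight over the whole run. This lets the proof ignore the accuracy of their
gradients. It also prevents the algorithm from reliably learning what only the
stragglers know.

\appendix
\section*{Supplementary Material}

\section{Related Work}\label{sec:related}

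\noindent\textbf{Delayed gradients.} Zheng et al.\ \cite{dcasgd} introduced the
outer-product correction and analyzed it by bounding the Taylor remainder and
the Hessian error. Stich and Karimireddy \cite{ef} treat delays through a
virtual sequence of iterates. Zheng, Javidi and Touri \cite{stale} bound the
motion of the model over the delay window and obtain an $\mathcal{O}(\frac1t)$
rate for strongly convex objectives. These works study different algorithms, in
which stale gradients keep their weight, and our shortcut does not apply to
them. Mixing a stale model into the joint model appears in FedAsync
\cite{fedasync}. We know of no earlier valid proof of a rate for the update
\eqref{eq:joint}.

\medskip\noindent\textbf{Missing devices in FL.} The work closest to our
threshold is that of Su, Xiang, Xu and Yang \cite{su}. They analyze variants of
FedAvg when an adversary drops a fraction $\epsilon$ of the data, and they
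single out the condition $B\sqrt\epsilon<1$. This is the condition in
Remark~\ref{rem:average}, so the form of the threshold is not new. A related
breakdown point for Byzantine devices is proved in \cite{allouah}. Koloskova,
Stich and Jaggi \cite{koloskova} point out that down-weighting delayed gradients
biases training toward fast devices. Proposition~\ref{prop:counter} is an
instance of that effect.

\medskip\noindent\textbf{Proof techniques.} The individual tools below are
standard. Descent along a biased direction that correlates with the gradient is
treated in \cite{bottou,biased}. The estimate of local drift is as in
\cite{localsgd}. The uniform bound on the distance to $\w^\star$ appears in
\cite{rakhlin}, and telescoping with quadratic weights appears in \cite{pl}.
Absorbing summable perturbations goes back at least to \cite{rs}. What we add is
the observation that these tools suffice for HFL, through the splitting
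\eqref{eq:split}. No result from these papers is assumed.

\section{Convergence Analysis of HFL}\label{sec:proofs}

\subsection{One Communication Round}\label{sec:round}

Let Assumptions~\ref{as:smooth}--\ref{as:dissim} hold with $B\Psi_2<1$. Since
$B\geq1$, we have $0<\beta\leq1$. Put $a_t=\rms{\nabla F(\w_{t-1})}$. Then
$a_t\leq G$, because $\nabla F(\w_{t-1})$ is the conditional mean of
$\sum_ip_ih^i_{t,0}$. For a random vector $\vv$, define
\[
Q_t(\vv)=\delta_{t-1}+\Ex\langle\nabla F(\w_{t-1}),\vv-\w_{t-1}\rangle
+\tfrac L2\rms{\vv-\w_{t-1}}^2.
\]
Smoothness gives $Q_t(\vv)\geq\Ex F(\vv)-F(\w^\star)\geq0$. The function $Q_t$ is
convex even when $F$ is not, so
\begin{equation}\label{eq:split}
\delta_t\leq(1-\lambda_t)\,Q_t(\hat\w_t)+\lambda_t\,Q_t(\z_t).
\end{equation}
A crude bound will do for the second term, because
\begin{equation}\label{eq:lambda}
\sum_{t\geq1}\lambda_t(t+\tau)^2\leq\sum_{k\geq1}e^{-k}(2\tau+k)^2
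\leq\tau^2\sum_{k\geq1}e^{-k}(2+k)^2\leq8.1\,\tau^2.
\end{equation}
The first term provides the descent.

\begin{lemma}\label{lem:kernel}
If $\rms{h^i_{t,j}}\leq H$ and $\rms{g^i(\w_{t-1})}\leq K$ for all $i\in\cS_1$
and $j<E$, then
\[
Q_t(\hat\w_t)\leq\delta_{t-1}-E\eta_t\beta a_t^2
+\tfrac L2\eta_t^2\bigl(E(E-1)a_tH+K^2\bigr).
\]
\end{lemma}

\begin{proof}
At the point $\w_{t-1}$, Assumption~\ref{as:dissim} gives
\[
\Bigl\langle\nabla F,\sum_{i\in\cS_1}q_i\nabla F_i\Bigr\rangle
=\frac1{\Psi_1}\Bigl\langle\nabla F,\ \nabla F-\sum_{i\in\cS_2}p_i\nabla F_i\Bigr\rangle
\geq\beta\|\nabla F\|^2.
\]
The conditional mean of $h^i_{t,j}$ is $\nabla F_i(\uu^i_{t,j})$, and
$\rms{\nabla F_i(\uu^i_{t,j})-\nabla F_i(\w_{t-1})}\leq Lj\eta_tH$. By
Cauchy--Schwarz,
\[
\Ex\langle\nabla F(\w_{t-1}),\hat\w_t-\w_{t-1}\rangle
\leq-\eta_t\sum_{j=0}^{E-1}\bigl(\beta a_t^2-a_tLj\eta_tH\bigr).
\]
Adding $\frac L2\rms{\hat\w_t-\w_{t-1}}^2\leq\frac L2\eta_t^2K^2$ proves the
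lemma.
\end{proof}

\subsection{Convex Optimization}\label{sec:convexproof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
With $r=\|\w-\w^\star\|$, Assumption~\ref{as:convex} gives
\begin{equation}\label{eq:pl}
0\leq F(\w)-F(\w^\star)\leq r\|\nabla F(\w)\|-\tfrac\mu2r^2
\leq\tfrac1{2\mu}\|\nabla F(\w)\|^2.
\end{equation}
In particular $r\leq2\|\nabla F(\w)\|/\mu$. As $\rms{\nabla F(\w_k)}\leq G$, every
iterate satisfies
\begin{equation}\label{eq:apriori}
\delta_k\leq G^2/(2\mu),\qquad\rms{\w_k-\w^\star}\leq2G/\mu.
\end{equation}
Smoothness gives $\|\nabla F(\w)\|^2\leq2L(F(\w)-F(\w^\star))$, so $\mu\leq L$ by
\eqref{eq:pl}. Hence $c\geq1/\mu\geq1/L$. Put $A=Lc^2G^2/2$ and $s=t+\tau$, and
note that $\delta_k\leq cG^2/2\leq A$.

\emph{The kernel.} Apply Lemma~\ref{lem:kernel} with $H=K=G$. We have
$E\eta_t=c/s$ and $E(E-1)+1\leq E^2$, and \eqref{eq:pl} gives
$c\beta a_t^2\geq2c\beta\mu\,\delta_{t-1}\geq2\delta_{t-1}$. Therefore
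\[
Q_t(\hat\w_t)\leq\Bigl(1-\frac2s\Bigr)\delta_{t-1}+\frac A{s^2}.
\]

\emph{The stragglers.} By \eqref{eq:apriori},
$\rms{\z_t-\w_{t-1}}\leq4G/\mu+\eta_tG\leq5cG$. Therefore
\[
Q_t(\z_t)\leq A+5cG^2+\tfrac{25}2Lc^2G^2\leq36A.
\]

\emph{The sum.} Since $Q_t\geq0$, we may drop the factor $1-\lambda_t$ in
\eqref{eq:split}. Multiplying by $s^2$ and using $s^2-2s\leq(s-1)^2$ gives
\[
s^2\delta_t\leq(s-1)^2\delta_{t-1}+A+36A\lambda_ts^2.
\]
This telescopes, and \eqref{eq:lambda} yields
\[
(t+\tau)^2\delta_t\leq\tau^2\delta_0+tA+36\cdot8.1\,A\tau^2
\leq(t+\tau)A+300A\tau^2.
\]
Dividing by $(t+\tau)^2$ proves the theorem.
\end{proof}

\subsection{Non-convex Optimization}\label{sec:nonconvexproof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Put $\gamma=E\eta$, so that $6LB^2\gamma\leq\beta\leq1$.

\emph{The kernel.} We have $\rms{h^i_{t,j}}\leq2Ba_t$ for $i\in\cS_1$, by
induction on $j$. Indeed, if this holds for the earlier local steps, then
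\eqref{eq:growth} and smoothness give
$\rms{h^i_{t,j}}\leq B(a_t+Lj\eta\cdot2Ba_t)\leq2Ba_t$.
Lemma~\ref{lem:kernel} with $H=2Ba_t$ and $K=EH$ now gives
\[
Q_t(\hat\w_t)\leq\delta_{t-1}-\gamma\beta a_t^2+3LB^2\gamma^2a_t^2
\leq\delta_{t-1}-\tfrac12\gamma\beta a_t^2.
\]

\emph{The stragglers.} Each of $\hat\w_t$, $\z_t$ and $\w_t$ is an average of
earlier iterates, displaced by at most $\eta G$ in the norm $\rms{\cdot}$. By
induction, all three lie within $t\eta G$ of $\w_0$ in that norm. Thus
$\rms{\z_t-\w_{t-1}}\leq2t\gamma G$, and
\[
Q_t(\z_t)\leq\delta_{t-1}+2t\gamma G^2+2Lt^2\gamma^2G^2
\leq\delta_{t-1}+3t^2\gamma G^2.
\]

\emph{The sum.} For $t\geq1$ we have $\lambda_t\leq1/e<\frac12$, so
\eqref{eq:split} becomes
\[
\tfrac14\gamma\beta a_t^2\leq\delta_{t-1}-\delta_t+3\lambda_tt^2\gamma G^2.
\]
Summing over $1\leq t\leq T$ and using \eqref{eq:lambda} and $\delta_T\geq0$, we
obtain $\frac14\gamma\beta\sum_{t=1}^Ta_t^2\leq\delta_0+25\gamma\tau^2G^2$.
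Dividing by $\gamma\beta T/4$ proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{biased} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with
biased gradients. arXiv:2008.00051, 2020.

\bibitem{allouah} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot and G.~Rizk.
Robust distributed learning: Tight error bounds and breakdown point under data
heterogeneity. arXiv:2309.13591, 2023.

\bibitem{bottou} L.~Bottou, F.~E. Curtis and J.~Nocedal. Optimization methods
for large-scale machine learning. \emph{SIAM Review}, 60(2):223--311, 2018.

\bibitem{pl} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient
and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition.
arXiv:1608.04636, 2016.

\bibitem{koloskova} A.~Koloskova, S.~U. Stich and M.~Jaggi. Sharper convergence
guarantees for asynchronous SGD for distributed and federated learning. In
\emph{NeurIPS}, 2022.

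\bibitem{hfl} X.~Li, Z.~Qu, B.~Tang and Z.~Lu. Stragglers are not disaster: A
hybrid federated learning algorithm with delayed gradients. arXiv:2102.06329,
2021.

\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson and
B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from
decentralized data. In \emph{AISTATS}, 2017.

\bibitem{rakhlin} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient
descent optimal for strongly convex stochastic optimization. In \emph{ICML},
2012.

\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative
almost supermartingales and some applications. In \emph{Optimizing Methods in
Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{localsgd} S.~U. Stich. Local SGD converges fast and communicates
little. arXiv:1805.09767, 2018.

\bibitem{ef} S.~U. Stich and S.~P. Karimireddy. The error-feedback framework:
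Better rates for SGD with delayed gradients and compressed updates.
\emph{Journal of Machine Learning Research}, 21:1--36, 2020.

\bibitem{su} L.~Su, M.~Xiang, J.~Xu and P.~Yang. Federated learning in the
presence of adversarial client unavailability: Minimax rates. arXiv:2305.19971,
2023.

\bibitem{fedasync} C.~Xie, O.~Koyejo and I.~Gupta. Asynchronous federated
optimization. arXiv:1903.03934, 2019.

\bibitem{dcasgd} S.~Zheng, Q.~Meng, T.~Wang, W.~Chen, N.~Yu, Z.-M. Ma and
T.-Y. Liu. Asynchronous stochastic gradient descent with delay compensation. In
\emph{ICML}, pages 4120--4129, 2017.

\bibitem{stale} X.~Zheng, T.~Javidi and B.~Touri. Convex and non-convex
federated learning with stale stochastic gradients: Diminishing step size is all
you need. arXiv:2603.02639, 2026.

\end{thebibliography}
\end{document}
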